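# THE SHARP GREEDY GUARANTEE FOR ANSWERABILITY-WEIGHTED VARIANCE REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active preference elicitation selects comparisons that reduce the posterior variance of a reward model, while allowing for a labeler who may abstain. Greedy selection is known to attain a fraction $1-e^{-\gamma}$ of the best expected reduction, where $\gamma=1/(1+L)$ and $L$ is the largest prior leverage of a comparison. For the same algorithm and under the same assumptions, we replace this factor by a strictly larger one, $\rho(\gamma)$, defined by a scalar differential equation. More generally, $k$ greedy steps attain a fraction $\rho(k/\kappa)$ of the value of any batch whose size plus total leverage is $\kappa$. This curve is best possible at every point where it is below one. In terms of $L$ alone, the worst-case ratio of greedy is $\gamma-(2\ln2-1)\gamma^2+O(\gamma^3)$ as $\gamma\to0$. For weak labels, a second argument gives $2\sqrt2-2-3\sqrt L$ at every batch size, which raises the limiting guarantee from $0.632$ to $0.828$. Finally, a sequential greedy rule attains $\rho(\gamma)$ against the optimal adaptive policy, up to a term that vanishes as the budget grows.

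## 1 INTRODUCTION

A learner with a small budget of preference queries has to decide which pairs of behaviors to show its labeler. The ANCOR paper (Anonymous, 2027) treats this as Bayesian experimental design with abstentions. Its main theorem, Theorem B.1, shows that greedy selection attains a fraction $1-e^{-\gamma}$ of the optimal expected variance reduction. The proof bounds a submodularity ratio and then applies Das & Kempe (2011). No better factor follows from that ratio alone (Harshaw et al., 2019). Variance reduction, however, has two further properties that the ratio does not record.

**Accounting across steps: a shared budget.** The usual analysis takes the worst case at each step separately. Variance reduction is the squared length of a projection, and successive greedy steps add orthogonal directions. All steps therefore share one budget for making a competing batch look unattractive. Accounting for this budget optimally leads to the curve $\rho$.

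**Comparing greedy with itself: weak labels.** Each greedy choice is preferred to the optimal pairs, and also to the pairs that greedy takes later. When single labels are weak, this second comparison limits how much later choices can devalue earlier ones.

**Contributions and results.** We prove:

1. The guarantee $\rho(\gamma)>1-e^{-\gamma}$ for every instance, in a form that covers all budgets and uses only the leverages of the competing batch (Theorem 3.1).
2. The guarantee $2\sqrt2-2-3\sqrt L$ (Theorem 3.2).
3. An extension of the first result to a sequential rule and an adaptive benchmark (Theorem 3.3).
4. Matching instances (Theorem 4.1). They show that the whole curve $\rho$ is sharp in the general form of the first result, and sharp up to $O(\gamma^3)$ when every pair has leverage $L$.

### 1.1 Related Work

Bian et al. (2017), Chamon & Ribeiro (2017) and Harshaw et al. (2019) analyze greedy Bayesian A-optimal design through approximate submodularity. Anonymous (2027) extends this approach to abstentions. Curvature can improve the factor $1-e^{-\gamma}$ (Bian et al., 2017; Neagu et al., 2026), but it gives no improvement that is uniform in the batch size: for any $L>0$, the marginal gains of repeated copies of one pair tend to zero. Mussmann (2026) bounds the variance that *remains* after greedy selection, and Dereziński et al. (2020) bound it for a sampling method. That is a different measure of approximation. Fujii & Sakaue (2019) obtain exponential-form guarantees against adaptive policies from an adaptive submodularity ratio.

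We borrow three standard devices. Ridge regression is written as least squares in an augmented space. A residual correlation is bounded through the $\ell_1$ norm of the competitor's coefficients, as in the analysis of the orthogonal greedy algorithm (DeVore & Temlyakov, 1996; Barron et al., 2008). Geometric thresholds are shifted at random.

## 2 Problem Setting

The pool $\mathcal C=\{1,\dots,n\}$ consists of pairs with contrasts $z_i\in\mathbb R^d$. The weights of the reward model have a Gaussian prior with mean $\mu_w$ and covariance $0\prec\Sigma_w\preceq\lambda^{-1}I$. Put $\zeta_i=\sqrt{c_i}\,z_i$, where $c_i\le1/4$ is the variance of the label at $\mu_w$. As in Theorem B.1 of Anonymous (2027), the $c_i$ are held fixed and an abstention carries no information. For a matrix $M\succeq0$, define

$$\Sigma_{\mathcal T}=\Big(\Sigma_w^{-1}+\sum_{i\in\mathcal T}\zeta_i\zeta_i^\top\Big)^{-1},\qquad g(\mathcal T)=\operatorname{tr}\big((\Sigma_w-\Sigma_{\mathcal T})M\big).$$

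In ANCOR, $M$ is the feature covariance of the pool. Pair $i$ is answered when $\xi_i=1$, where the $\xi_i\sim\mathrm{Bernoulli}(p_i)$ are independent. The objective is

$$g_{\rm ans}(\mathcal T)=\mathbb E\,g(\{i\in\mathcal T:\xi_i=1\}).$$

Greedy starts from $\mathcal T_0=\emptyset$. It forms $\mathcal T_{t+1}$ by adding an unselected pair of largest marginal gain in $g_{\rm ans}$, with arbitrary tie-breaking. Let $\mathcal T^\star$ be an optimal batch of size at most $b\le n$. Write

$$\ell_i=\zeta_i^\top\Sigma_w\zeta_i,\qquad L=\max_i\ell_i,\qquad\gamma=\frac1{1+L},\qquad\kappa(\mathcal S)=\sum_{i\in\mathcal S}(1+\ell_i).$$

We call $\ell_i$ the *leverage* of pair $i$. Since $\ell_i\le\|z_i\|^2/(4\lambda)$, this $\gamma$ is at least the one used in Theorem B.1.

## 3 Methodology

All proofs are in Appendix A. We first express the objective, including its abstentions, as a projection.

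Choose $\Phi\in\mathbb R^{d\times d}$ with $\Phi\Phi^\top=\Sigma_w^{1/2}M\Sigma_w^{1/2}$, and let $\phi$ be $\Phi$ with $n$ zero rows appended. Let $v_i\in\mathbb R^{d+n}$ be $\Sigma_w^{1/2}\zeta_i$ followed by the $i$-th unit vector of $\mathbb R^n$. Let $\mathcal H$ be the Hilbert space of $(d+n)\times d$ matrices depending on $\xi$, with $\langle X,Y\rangle=\mathbb E\operatorname{tr}(X^\top Y)$.

Write $X[i]$ for row $d+i$ of $X$, the *row of pair $i$*, and $\|X[i]\|$ for its root mean square length. Let $\mathcal H_{\mathcal T}$ consist of the sums $X=\sum_{i\in\mathcal T}v_i\beta_i$, where each $\beta_i$ is a random row vector that vanishes when $\xi_i=0$. For such a sum, $X[i]=\beta_i$ if $i\in\mathcal T$, and $X[i]=0$ otherwise. Let $P_{\mathcal T}$ be the orthogonal projection onto $\mathcal H_{\mathcal T}$.

**Lemma 3.1 (Projection form).** *We have $g_{\rm ans}(\mathcal T)=\|P_{\mathcal T}\phi\|^2$. If $X\in\mathcal H_{\mathcal S}$ and each $i\in\mathcal S\setminus\mathcal T$ has marginal gain at most $h_i^2$ at $\mathcal T$, with $h_i\ge0$, then*

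$$\langle X,\phi-P_{\mathcal T}\phi\rangle\le\sum_{i\in\mathcal S\setminus\mathcal T}\sqrt{1+\ell_i}\;h_i\,\|X[i]\|.\tag{1}$$

### 3.1 GREEDY GUARANTEE VIA A SHARED BUDGET

For $0<\tau\le4$, consider the equation

$$y'(s)=-\sqrt\tau\,q(s),\qquad q(s)=\sqrt{1-\frac{y(s)^2}{1-s^2}},\qquad y(1)=0,\tag{2}$$

on $[0,1]$, with $q(1)=1$. Define $\rho(\tau)=y(0)^2$. At $\tau=4$ the solution is $y=1-s^2$, and we set $\rho(\tau)=1$ for $\tau>4$.

**Lemma 3.2 (The curve $\rho$).** *Equation (2) has a unique solution. It satisfies $0\le y(s)\le\sqrt\tau(1-s)$, and $q$ is continuous with $q(s)\ge s$. The function $\rho$ is nondecreasing. For $0<\tau\le4$ and $0<x\le1$,*

$$\rho(x\tau)\ge x\rho(\tau),\qquad\rho(\tau)\ge\frac{16\tau}{(4+\tau)^2}>1-e^{-\tau}.$$

*As $\tau\to0$, $\rho(\tau)=\tau-(2\ln2-1)\tau^2+O(\tau^3)$.*

The next lemma contains the accounting. In its application, $h_t^2$ is the greedy gain, $C_t$ is the competitor's correlation with the residual, and (5) is the shared budget. Greedy may select members of the competing batch, and $t_i$ records when this happens.

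**Lemma 3.3 (Shared budget).** *For $0\le t<k$, let $h_t,\omega_t,a_t\ge0$ and $C_t\in\mathbb R$, with $C_0=V\ge0$. For $i$ in a finite set, let $\kappa_i,B_i\ge0$ and $t_i\in\{0,\dots,k-1\}$. Suppose that*

$$C_t\le h_t\sum_{i:\,t_i\ge t}\sqrt{\kappa_i}\,B_i\qquad(t\le k-1),\tag{3}$$

$$C_t-C_{t+1}\le\sqrt{\omega_t}\,h_ta_t\qquad(t\le k-2),\tag{4}$$

$$\sum_{t'<t}a_{t'}^2+\sum_{i:\,t_i\ge t}B_i^2\le V\qquad(t\le k-1).\tag{5}$$

*Then, with $\eta=\min_th_t$, every $\tau\in(0,4]$ satisfies*

$$\rho(\tau)V\le\sum_t\omega_th_t^2+\eta^2\Big(\tau\sum_i\kappa_i-\sum_t\omega_t\Big).$$

**Theorem 3.1 (Greedy guarantee).** *For every $1\le k\le n$ and every nonempty $\mathcal S\subseteq\mathcal C$,*

$$g_{\rm ans}(\mathcal T_k)\ge\rho\Big(\frac{k}{\kappa(\mathcal S)}\Big)\,g_{\rm ans}(\mathcal S).$$

*In particular, $g_{\rm ans}(\mathcal T_b)\ge\rho(\gamma)\,g_{\rm ans}(\mathcal T^\star)$.*

When $k=|\mathcal S|$, the argument of $\rho$ is $1/(1+\bar\ell)$, where $\bar\ell$ is the mean leverage of $\mathcal S$. Large contrasts elsewhere in the pool do not weaken this bound.

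### 3.2 WEAK LABELS VIA A POTENTIAL FUNCTION

As $L\to0$, the submodularity-ratio bound tends to $1-1/e$. The following bound tends to $0.828\ldots$ It places no restriction on $bL$, so the batch as a whole may be highly informative.

**Theorem 3.2 (Weak labels).** *For every batch size $b$ and all answer probabilities,*

$$g_{\rm ans}(\mathcal T_b)\ge\big(2\sqrt2-2-3\sqrt L\big)\,g_{\rm ans}(\mathcal T^\star).$$

### 3.3 SEQUENTIAL SELECTION

A marginal gain of $g_{\rm ans}$ averages over all patterns of earlier answers. A sequential learner observes the pattern and needs no such average. Let $\mathcal A_t$ be its answered set after $t$ queries. *Sequential greedy* queries an unqueried pair maximizing

$$p_i\big(g(\mathcal A_t\cup\{i\})-g(\mathcal A_t)\big)=p_i\,\frac{\zeta_i^\top\Sigma_{\mathcal A_t}M\Sigma_{\mathcal A_t}\zeta_i}{1+\zeta_i^\top\Sigma_{\mathcal A_t}\zeta_i}.\tag{6}$$

Let $\mathrm{OPT}_{\rm ad}$ be the largest expected value of $g$ on the answered set, over policies that query $b$ distinct pairs and observe each $\xi_i$ after querying $i$. Thus $\mathrm{OPT}_{\rm ad}\ge g_{\rm ans}(\mathcal T^\star)$.

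**Theorem 3.3 (Adaptive benchmark).** *If $b\ge2$ and $p=\min_ip_i>0$, then*

$$\mathbb E\,g(\mathcal A_b)\ge\Big(1-\frac2p\sqrt{\frac{2\ln b}{b}}\Big)\rho(\gamma)\,\mathrm{OPT}_{\rm ad}.$$

## 4 WORST-CASE INSTANCES

Let $R(\gamma)$ be the infimum of $g_{\rm ans}(\mathcal T_b)/g_{\rm ans}(\mathcal T^\star)$ over all batch sizes and all instances with positive optimum and leverages at most $1/\gamma-1$.

**Theorem 4.1 (Sharpness).**

*(a) For every $\tau>0$ with $\rho(\tau)<1$, there is a sequence of instances, budgets $k$ and batches $\mathcal S$ such that*

$$\frac{k}{\kappa(\mathcal S)}\to\tau,\qquad\frac{g_{\rm ans}(\mathcal T_k)}{g_{\rm ans}(\mathcal S)}\to\rho(\tau).$$

*If $\tau\le0.85$, one can also require $|\mathcal S|=k$.*

*(b) As $\gamma\to0$, $\rho(\gamma)\le R(\gamma)\le\rho(\gamma)+O(\gamma^3)$. Hence*

$$R(\gamma)=\gamma-(2\ln2-1)\gamma^2+O(\gamma^3).$$

*In both parts, the instances can be chosen so that greedy meets no ties, $M$ is the feature covariance of the pool, and $\ell_i=\|z_i\|^2/(4\lambda)$.*

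Part (a) shows that $\rho$ is the exact answer in the parametrization of Theorem 3.1. Its instances use pairs of large leverage outside $\mathcal S$. Part (b) uses the parameter of Theorem B.1, whose bound expands as $\gamma-\gamma^2/2+O(\gamma^3)$. For small $\gamma$, any improvement for greedy is therefore at most of second order, and the optimal coefficient is $2\ln2-1\approx0.386$ in place of $1/2$.

## 5 Conclusion

Greedy variance reduction beats its submodularity-ratio guarantee at every leverage. Its exact worst case against a batch of given size plus total leverage is the curve $\rho$, and with weak labels its guarantee approaches at least $2\sqrt2-2$. We have not determined $R(\gamma)$ exactly at any fixed $\gamma$, and we do not claim that $2\sqrt2-2$ is optimal. Like Theorem B.1, our results do not cover ANCOR's heuristic refinement that refreshes the $c_i$ and treats abstentions as soft labels.

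## A MISSING PROOFS

Throughout, $\sigma=\sqrt\tau$.

### A.1 Proof of Lemma 3.1

For each $\xi$, the map $P_{\mathcal T}$ projects every column onto the span of the answered $v_i$ with $i\in\mathcal T$. Let $Z$ have the corresponding rows $\zeta_i^\top\Sigma_w^{1/2}$. The Gram matrix of these $v_i$ is $I+ZZ^\top$, so the projection of $\phi$ has squared norm

$$\operatorname{tr}\big(\Phi^\top Z^\top(I+ZZ^\top)^{-1}Z\Phi\big)=\operatorname{tr}\big(\Phi^\top(I-(I+Z^\top Z)^{-1})\Phi\big).$$

This is $g$ of the answered set. Taking expectations proves the first claim.

For (1), expand $X=\sum_{i\in\mathcal S}v_iX[i]$. The terms with $i\in\mathcal T$ are orthogonal to $\phi-P_{\mathcal T}\phi$. Each other term lies in $\mathcal H_{\mathcal T\cup\{i\}}$, so

$$\langle v_iX[i],\phi-P_{\mathcal T}\phi\rangle=\langle v_iX[i],(P_{\mathcal T\cup\{i\}}-P_{\mathcal T})\phi\rangle.$$

On the right, the first factor has norm $\sqrt{1+\ell_i}\,\|X[i]\|$. The squared norm of the second is the marginal gain of $i$. Cauchy–Schwarz gives (1). □

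### A.2 Proof of Lemma 3.2

The function $F(s,y)=\sqrt{(1-y_+^2/(1-s^2))_+}$ is bounded and continuous on $[0,1)\times\mathbb R$, and nonincreasing in $y$. By Carathéodory's existence theorem, the equation $y(s)=\sigma\int_s^1F(v,y(v))\,dv$ has a solution. Clearly $0\le y\le\sigma(1-s)$.

Suppose that $\hat y$ is Lipschitz, $\hat y(1)=0$ and $-\hat y'\le\sigma F(s,\hat y)$. Then $\hat y-y$ is nondecreasing wherever it is positive, and it vanishes at $1$. Hence $\hat y\le y$. The same comparison holds with both inequalities reversed, which also gives uniqueness. Comparing with $1-s^2$ gives $y\le1-s^2$, since $\sigma\le2$. Thus $y$ solves (2) and $q\ge s$, so $q$ is continuous at $1$.

In particular, $\rho(\tau)\ge\hat y(0)^2$ whenever $\hat y\ge0$, $\hat y(1)=0$ and

$$\frac{\hat y'^2}{\tau}+\frac{\hat y^2}{1-s^2}\le1.\tag{7}$$

The solution for $\tau$ satisfies (7) for any larger parameter, and $\sqrt x\,y$ satisfies it for $x\tau$. This proves monotonicity and the scaling inequality.

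Next take $x=\tau/4$ and $\hat y=\sigma(1-s)(1+xs)/(1+x)$. Since $1+xs\le1+s$, the left side of (7) is at most

$$\frac{(1-x+2xs)^2+4x(1-s)(1+xs)}{(1+x)^2}=1.$$

So $\rho(\tau)\ge16\tau/(4+\tau)^2$. For $\tau<4$ this equals $1-e^{-4\operatorname{artanh}(\tau/4)}>1-e^{-\tau}$, and for $\tau=4$ it equals $1$.

Finally, as $\tau\to0$ we have $q=1+O(\tau)$ uniformly, and so $y=\sigma(1-s)(1+O(\tau))$. Therefore $q=1-\frac\tau2\cdot\frac{1-s}{1+s}+O(\tau^2)$. Integrating gives $y(0)=\sigma\big(1-\frac\tau2(2\ln2-1)+O(\tau^2)\big)$. □

### A.3 Proof of Lemma 3.3

Increasing all $h_t$ preserves the hypotheses, so by continuity we may assume $\eta>0$. Put $s_{-1}=0$ and

$$s_t=\min\{s\in[s_{t-1},1]:h_tq(s)\ge\eta\}.$$

The minimum exists because $q(1)=1$. For $s<1$ we have $y(s)>0$, hence $q(s)<1$. Thus $s_t=1$ at a step with $h_t=\eta$, and so $s_{k-1}=1$.

Let $\mu_t=y(s_{t-1})-y(s_t)\ge0$. Since $h_tq<\eta$ on $[s_{t-1},s_t)$, equation (2) gives $\mu_th_t\le\sigma\eta(s_t-s_{t-1})$. Summation by parts, followed by (3), (4) and $y^2=(1-q^2)(1-s^2)$, yields

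$$\begin{aligned}
y(0)V&=\sum_{t\le k-1}\mu_tC_t+\sum_{t\le k-2}y(s_t)(C_t-C_{t+1})\\
&\le\sum_i\sigma\eta\sqrt{\kappa_i}\cdot s_{t_i}B_i+\sum_{t\le k-2}h_t\sqrt{\omega_t(1-q(s_t)^2)}\cdot\sqrt{1-s_t^2}\,a_t.
\end{aligned}$$

Multiplying (5) by $s_t^2-s_{t-1}^2$ and summing over $t$ gives

$$\sum_is_{t_i}^2B_i^2+\sum_{t\le k-2}(1-s_t^2)a_t^2\le V.$$

Cauchy–Schwarz and $h_tq(s_t)\ge\eta$ now imply

$$\rho(\tau)V^2\le V\Big(\tau\eta^2\sum_i\kappa_i+\sum_t\omega_t(h_t^2-\eta^2)\Big).$$

The bracket is nonnegative, so the claim follows, also when $V=0$. □

### A.4 Proof of Theorem 3.1

Write $P_t=P_{\mathcal T_t}$, $u=P_{\mathcal S}\phi$ and $V=\|u\|^2=g_{\rm ans}(\mathcal S)$. Set

$$h_t=\|(P_{t+1}-P_t)\phi\|,\quad a_t=\|(P_{t+1}-P_t)u\|,\quad C_t=\langle u,\phi-P_t\phi\rangle,\quad\omega_t=1.$$

For $i\in\mathcal S$, set $B_i=\|u[i]\|$ and $\kappa_i=1+\ell_i$. Let $t_i$ be the last $t\le k-1$ with $i\notin\mathcal T_t$.

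Since $h_t^2$ is the largest marginal gain at $\mathcal T_t$, (1) gives (3). Cauchy–Schwarz gives (4). For (5), note that

$$V=\sum_{t'<t}a_{t'}^2+\|u-P_tu\|^2,$$

and that $(u-P_tu)[i]=u[i]$ for $i\notin\mathcal T_t$.

Apply Lemma 3.3 with $\tau=\min\{4,k/\kappa(\mathcal S)\}$. Its last term is nonpositive, and $\sum_th_t^2=g_{\rm ans}(\mathcal T_k)$. The special case follows from $\kappa(\mathcal T^\star)\le b/\gamma$. □

### A.5 Proof of Theorem 3.2

The statement is trivial unless $0<L<1$. Put

$$x=\sqrt L,\qquad\delta=\frac{\sqrt2-1}2,\qquad K=\frac{2\delta}x.$$

Let $r_t=g_{\rm ans}(\mathcal T_{t+1})-g_{\rm ans}(\mathcal T_t)$. Choose $k\le b-1$ minimizing $r_k$, and write $r_k=\eta^2$ with $\eta\ge0$. Set $f=P_{\mathcal T_k}\phi$ and $A=\mathcal T_k\setminus\mathcal T^\star$. Let $\Pi$ be the projection that keeps only the rows of the pairs in $A$.

**Step 1: bounding the optimum.** Split $u=P_{\mathcal T^\star}\phi$ as $u'+u''$, where $u''$ keeps the rows of the pairs in $\mathcal T^\star\setminus\mathcal T_k$. Since $f$ vanishes on those rows and $\Pi u=0$, we have $\langle u,f\rangle=\langle u',f-\Pi f\rangle$. Using (1) and completing squares,

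$$\begin{aligned}
g_{\rm ans}(\mathcal T^\star)&=\big(2\langle u',f-\Pi f\rangle-\|u'\|^2\big)+\big(2\langle u,\phi-f\rangle-\|u''\|^2\big)\\
&\le\|f\|^2-\|\Pi f\|^2+(1+L)\eta^2\,|\mathcal T^\star\setminus\mathcal T_k|.
\end{aligned}$$

Also $|\mathcal T^\star\setminus\mathcal T_k|\le|A|+b-k$. We will show that

$$(1+L)\eta^2|A|\le\|\Pi f\|^2+(\delta+4x)\|f\|^2.\tag{8}$$

Since $g_{\rm ans}(\mathcal T_b)\ge\|f\|^2+(b-k)\eta^2$, it follows that

$$g_{\rm ans}(\mathcal T^\star)\le(1+\delta+4x)\,g_{\rm ans}(\mathcal T_b).$$

This implies the theorem, because $1/(1+\delta)=2\sqrt2-2$ and $4/(1+\delta)^2<3$. In proving (8) we may assume $k\ge1$ and $\eta>0$.

**Step 2: one window.** Let $U$ be uniform on $[0,1]$, and put $\Lambda_j=(1-x)^{j+U}$ for $j\in\mathbb Z$. Let $\bar r_t=\min_{t'\le t}r_{t'}$. Window $j$ consists of the steps $t<k$ with $\Lambda_{j+1}<\bar r_t\le\Lambda_j$. The windows are consecutive intervals, possibly empty. The first step of a nonempty window has $r_t=\bar r_t\le\Lambda_j$.

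Let $W_j$ be the set of pairs selected in window $j$. Let $f_j$ be the projection of $\phi$ for the pairs selected in earlier windows. Put $\Delta=f_{j+1}-f_j$ and $h=\sqrt{(1+L)\Lambda_j}$. For $i\in W_j$ put $B_i=\|\Delta[i]\|$, and let $D$ be $\Delta$ with the rows of $W_j$ set to zero. By (1),

$$\|\Delta\|^2=\langle\Delta,\phi-f_j\rangle\le h\sum_{i\in W_j}B_i.$$

Consequently

$$\|D\|^2+\sum_{i\in W_j}(B_i-h)^2\le|W_j|h^2-\|\Delta\|^2.\tag{9}$$

Define the potential $\Psi(X)=\|\Pi X\|^2+\delta\|X\|^2$. We have $\Delta\perp f_j$, and $f_j$ vanishes on the rows of $W_j$, so $D\perp f_j$. The identity $\delta^2+\delta=1/4$ gives $\|\Pi f_j-(\frac12-\delta)f_j\|^2=2\delta\Psi(f_j)$. Therefore

$$2\langle\Pi f_j,D\rangle=2\big\langle\Pi f_j-(\tfrac12-\delta)f_j,D\big\rangle\ge-x\Psi(f_j)-K\|D\|^2.$$

We also have

$$\|\Pi f_{j+1}\|^2=\|\Pi(f_j+D)\|^2+\sum_{i\in W_j\cap A}B_i^2,\qquad B_i^2\ge\frac{K}{1+K}h^2-K(B_i-h)^2.$$

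Combining these with (9),

$$\Psi(f_{j+1})\ge(1-x)\Psi(f_j)+(\delta+K)\|\Delta\|^2-K|W_j|h^2+\frac K{1+K}|W_j\cap A|h^2.\tag{10}$$

**Step 3: summing the windows.** Divide (10) by $\Lambda_j=(1-x)\Lambda_{j-1}$ and sum from the first nonempty window to the last. The potentials telescope, and the last window has $\Lambda_j\ge\eta^2$. With $j(t)$ denoting the window of step $t$, we obtain

$$\frac{\Psi(f)}{\eta^2}\ge(\delta+K)\sum_{t<k}\frac{\bar r_t}{\Lambda_{j(t)}}-K(1+L)k+\frac{K(1+L)}{1+K}|A|.$$

Each ratio $\bar r_t/\Lambda_{j(t)}$ is distributed as $(1-x)^U$, whose mean is at least $\sqrt{1-x}$ by Jensen's inequality. Moreover,

$$(\delta+K)\sqrt{1-x}=K(1+x/2)\sqrt{1-x}\ge K(1-L).$$

Averaging over $U$ and using $|A|\le k$ gives

$$(1+L)|A|\le\frac{\Psi(f)}{\eta^2}+k\Big(2KL+\frac{1+L}{1+K}\Big)\le\frac{\Psi(f)}{\eta^2}+kx\Big(4\delta+\frac1{2\delta}\Big).$$

Since $4\delta+1/(2\delta)<4$ and $k\eta^2\le\|f\|^2$, this proves (8). □

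### A.6 Proof of Theorem 3.3

Put $\varepsilon=p^{-1}\sqrt{2\ln b/b}$. We may assume $\varepsilon<1/2$. Run sequential greedy and an optimal policy on the same $\xi$, and let $\mathcal S$ be the answered set of the policy. Let $h_t^2$ be the maximum of (6), attained at the queried pair $i_t$. With $\omega_t=\xi_{i_t}/p_{i_t}$, the realized gain of step $t$ is $\omega_th_t^2$.

Fix $\xi$. A pair $i\in\mathcal S\setminus\mathcal A_t$ has $\xi_i=1$, so greedy has not yet queried it. Its marginal gain in $g$ is therefore at most $h_t^2/p_i$. Apply Lemma 3.1 to $g$, which is the case of all answer probabilities equal to one. Define $C_t,a_t,B_i,t_i$ as in A.4, with $\mathcal A_t$ in place of $\mathcal T_t$. Then (3)–(5) hold with $\kappa_i=(1+L)/p_i$. Lemmas 3.2 and 3.3, with $\tau=(1-\varepsilon)\gamma$, give

$$(1-\varepsilon)\rho(\gamma)\,g(\mathcal S)\le g(\mathcal A_b)+h_0^2\big((1-\varepsilon)X-X'\big)_+.\tag{11}$$

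Here $X$ and $X'$ are the sums of $\xi_i/p_i$ over the queries of the policy and of greedy, respectively.

Let $Y$ be either $X-b$ or $b-X'$. In the filtration of its own policy, $Y$ is a sum of $b$ martingale differences, each with conditional range at most $1/p$. Hoeffding's lemma gives $\mathbb Ee^{\nu Y}\le e^{\nu^2b/(8p^2)}$. Using $z_+\le e^{\nu z}/(e\nu)$ with $\nu=2\varepsilon p^2$,

$$\mathbb E\,(Y-\varepsilon b/2)_+\le\frac{e^{-\varepsilon^2p^2b/2}}{2e\varepsilon p^2}=\frac{\varepsilon}{4e\ln b}\le\frac\varepsilon2.$$

The positive part in (11) is at most the sum of $(Y-\varepsilon b/2)_+$ over the two choices of $Y$. Also $h_0^2$ is deterministic and at most $\mathbb Eg(\mathcal A_b)$. Hence $(1-\varepsilon)\rho(\gamma)\,\mathrm{OPT}_{\rm ad}\le(1+\varepsilon)\,\mathbb Eg(\mathcal A_b)$. The claim follows from $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. □

### A.7 Proof of Theorem 4.1

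We first turn configurations of vectors into design instances.

**Lemma A.1 (Realization).** *Let $x_1,\dots,x_n,\phi$ lie in a Euclidean space. Let $K_i>0$ satisfy $\|\sum_iw_ix_i\|^2>\sum_iw_i^2/K_i$ for all $w\ne0$. Then there is an instance with $\Sigma_w=I$, all $p_i=1$ and $1+\ell_i=K_i\|x_i\|^2$, in which $g(\mathcal T)$ is the squared norm of the projection of $\phi$ onto $\operatorname{span}\{x_i:i\in\mathcal T\}$.*

*Proof.* The Gram matrix of the vectors $\sqrt{K_i}\,x_i$, minus $I$, is positive definite. It is therefore the Gram matrix of a basis $\zeta_1,\dots,\zeta_n$ of $\mathbb R^n$. Choose $m_0$ with $\zeta_i^\top m_0=\sqrt{K_i}\langle x_i,\phi\rangle$, and let $M=m_0m_0^\top$. The vectors $v_i$ of Lemma 3.1 then have the same Gram matrix and the same inner products with the target as the $\sqrt{K_i}\,x_i$. These data determine the norms of the projections. □

To make $M$ a pool covariance, take $\lambda=1$ and $\mu_w=0$, so that $c_i=1/4$. Give the two segments of pair $i$ the features $r\epsilon_im_0\pm\zeta_i$, where $\sum_i\epsilon_i=0$ and $\sum_i\epsilon_i^2=n$. Then $z_i=2\zeta_i$, and the pool covariance is $r^2m_0m_0^\top+\frac1n\sum_i\zeta_i\zeta_i^\top$. After division by $r^2$, the objective converges to that of Lemma A.1 as $r\to\infty$. A greedy run without ties is unchanged for large $r$. It thus suffices to construct vectors.

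**Step 1: the continuous profile.** Fix $\tau$ with $\rho(\tau)<1$. Then $q(0)>0$, so $q>0$ on $[0,1]$. Define

$$a(s)=\frac{y(s)}{q(s)(1-s^2)},\qquad\chi(s)=\frac{s\,a(s)}\sigma.$$

With $a(1)=\sigma/2$, the function $a$ is positive and continuous on $[0,1]$. Differentiating $q^2$ gives $q'/q=\sigma a(1-\chi)$.

We claim that $\chi\le1$, so that $q$ is nondecreasing. The function $F=\sigma q(1-s^2)-sy$ equals $\sigma q(1-s^2)(1-\chi)$, and

$$F'=\sigma q'(1-s^2)-\sigma sq-y.$$

Hence $F'<0$ wherever $F<0$. Since $F(1)=0$, the function $F$ is never negative, which proves the claim.

Let $\theta>0$ solve $\theta'=-sa^2\theta$, normalized so that $d\nu=\sigma\theta\,ds$ is a probability measure. Put $C=\theta/q$ and $G=\int q^{-2}d\nu$. Then $C'=-\sigma aC$, and

$$G=y(0)C(0),\qquad\tau\int\chi^2d\nu=1-\sigma\theta(1),\qquad\int a^2d\nu+\sigma\theta(1)=G.\tag{12}$$

The first identity follows from $(yC)'=-\sigma\theta/q^2$. The second follows by integrating $-\sigma s\theta'$ by parts. The third combines the second with $(1-s^2)a^2=q^{-2}-1$.

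**Step 2: the vectors.** For large $N$, choose $0=s_0<\dots<s_N=1$ with $\nu([s_{t-1},s_t])=1/N$. Split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_J$ of maximum size $o(N)$. Put $t_0=0$, $t_j=\max I_j$ and $\theta_j=\theta(s_{t_j})$. Define the positive numbers

$$\alpha_t=1-\frac{C(s_t)}{C(s_{t-1})},\qquad\beta_j=\frac{\theta_{j-1}}{\theta_j}-1,\qquad\chi_j=\frac{\beta_j}{\sum_{t\in I_j}\alpha_t}.$$

As $N\to\infty$, the equations for $C$ and $\theta$ give, uniformly in $j$ and $t\in I_j$,

$$\alpha_t=(1+o(1))\frac{a(s_t)}{N\theta(s_t)},\qquad\chi_j=\chi(s_t)+o(1).\tag{13}$$

In particular, $\sum_t\alpha_t^2+\sum_j\beta_j^2=o(1)$, and $\beta_j\le\chi_j$ for large $N$.

Take an orthonormal list in the order

$$f_1,\ (e_t)_{t\in I_1},\ f_2,\ (e_t)_{t\in I_2},\ \dots,\ f_J,\ (e_t)_{t\in I_J}.$$

Take also $m\ge2$ unit vectors $e'_i$ orthogonal to the list. Choose their Gram matrix to have eigenvalue $\varepsilon\in(0,1]$ on the all-ones vector and $(m-\varepsilon)/(m-1)\ge1$ on its complement. The blocks, $m$ and $\varepsilon$ are specified in Steps 6 and 7.

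Let $X_j=\sum_{l\le j}\big(-\beta_lf_l+\sum_{t\in I_l}\alpha_te_t\big)$, with $X_0=0$. The pool consists of the vectors

$$x_j=X_{j-1}+f_j,\qquad x'_i=X_J+e'_i,\qquad x''_t=e_t-\chi_jx_j\quad(t\in I_j).$$

The batch $\mathcal S$ consists of the $x_j$ and the $x'_i$, whose squared norms are $1+o(1)$. We call the $x''_t$ *decoys*. Their squared norms are at most $2+o(1)$.

Assign the levels

$$H(f_j)=\frac1{q(s_{t_{j-1}})},\qquad H(e_t)=\frac{C(s_{t-1})}{\theta_j}\quad(t\in I_j).$$

Along the list, the level is multiplied by $1+\beta_j$ after $f_j$ and by $1-\alpha_t$ after $e_t$. Its value after the last multiplication is $1$. Since $q$ is nondecreasing, every level before $f_j$ is at least $H(f_j)$, and all levels are at least $1$. Choose $\phi$ with $\langle\phi,e\rangle=H(e)$ for every list vector $e$, and $\langle\phi,e'_i\rangle=1$ for every $i$.

**Step 3: the greedy run.** We show that greedy selects $x_1,(x''_t)_{t\in I_1},x_2,\dots$ in this order, without ties. By induction, the selected vectors span an initial segment of the list. Let $e$ be the next list vector and $H$ its level. A candidate whose component orthogonal to this span is $x^\perp$ has gain $\langle x^\perp,\phi\rangle^2/\|x^\perp\|^2$.

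The designated next vector has $x^\perp=e$ and gain $H^2$. The other candidates fall into three cases.

- An unselected member of $\mathcal S$ has $\langle x^\perp,\phi\rangle=H$, by telescoping the levels, and $\|x^\perp\|>1$.
- A decoy $x''_t$ whose $x_j$ has been selected has $x^\perp=e_t$ and $H(e_t)<H$.
- A decoy $x''_t$ whose $x_j$ has not been selected has $\|x^\perp\|^2\ge1+\chi_j^2$ and $\langle x^\perp,\phi\rangle=H(e_t)-\chi_jH$. This inner product lies in $[-\chi_jH,H]$, because $0<H(e_t)\le(1+\beta_j)H(f_j)\le(1+\chi_j)H$.

In each case the gain is strictly less than $H^2$.

**Step 4: the ratio.** The first $N$ selections are the $N$ decoys, with at most $J$ of them replaced by vectors $x_j$. Hence

$$\frac{g(\mathcal T_N)}N\le G+\frac JN\big(q(0)^{-2}-1\big)+o(1).$$

The span of $\mathcal S$ contains

$$u=\sum_j(\theta_{j-1}-\theta_j)x_j+\frac{\theta(1)}m\sum_ix'_i=\sum_j\sum_{t\in I_j}\theta_j\alpha_te_t+\frac{\theta(1)}m\sum_ie'_i.$$

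Every member of $\mathcal S$ has inner product $1/q(0)$ with $\phi$, so $\langle u,\phi\rangle=C(0)$. Put $\Gamma=N\theta(1)\varepsilon/(\sigma m)$. By (12) and (13), $N\|u\|^2=G+\sigma\theta(1)(\Gamma-1)+o(1)$. Since $g(\mathcal S)\ge\langle u,\phi\rangle^2/\|u\|^2$ and $G^2/C(0)^2=\rho(\tau)$, for bounded $\Gamma$ we obtain

$$\frac{g(\mathcal T_N)}{g(\mathcal S)}\le\rho(\tau)\Big(1+\frac{J(q(0)^{-2}-1)}{NG}\Big)\Big(1+\frac{\sigma\theta(1)(\Gamma-1)}G\Big)+o(1).\tag{14}$$

**Step 5: the Gram matrix.** Consider $z=\sum_jw_jx_j+\sum_iw'_ix'_i+\sum_tw''_tx''_t$. Set

$$\tilde w_j=w_j-\chi_j\sum_{t\in I_j}w''_t,\qquad W_j=\sum_{l>j}\tilde w_l+\sum_iw'_i.$$

The coordinates of $z$ on $f_j$ and on $e_t$, for $t\in I_j$, are

$$F_j=\tilde w_j-\beta_jW_j,\qquad E_t=w''_t+\alpha_tW_j.\tag{15}$$

By the definition of $\chi_j$, we have $w_j=F_j+\chi_j\sum_{t\in I_j}E_t$. With $Q=\sum_jF_j^2+\sum_tE_t^2$, Cauchy–Schwarz and the choice of the $e'_i$ give

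$$\sum_j\frac{w_j^2}{1+|I_j|\chi_j^2}\le Q,\qquad\|z\|^2\ge Q+\varepsilon\|w'\|^2.\tag{16}$$

The pool vectors are linearly independent: the $x_j$ and $x''_t$ are triangular with respect to the list, and the $e'_i$ are independent.

**Step 6: part (a).** Use blocks of size $\lceil\sqrt N\rceil$, with a possibly shorter last block, so that $J=o(N)$. Take $k=N$, $m=2$ and $\varepsilon=\sigma m/(N\theta(1))$. Then $\Gamma=1$.

In Lemma A.1, give $x_j$ the weight $(1+1/N)(1+|I_j|\chi_j^2)$ and give $x'_i$ the weight $(1+1/N)/\varepsilon$. By (16), their terms sum to at most $\frac N{N+1}\|z\|^2$. By linear independence, the hypothesis of the lemma holds once the decoy weights are large enough. By (12),

$$\frac{\kappa(\mathcal S)}N\to\int\chi^2d\nu+\frac{\theta(1)}\sigma=\frac1\tau.$$

Inequality (14) bounds the upper limit of the ratio by $\rho(\tau)$. Theorem 3.1 and Lemma 3.2 bound the lower limit by the same number.

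To obtain $|\mathcal S|=k$, take $m=N-J$ instead. The only additional requirement is $\varepsilon\le1$, which holds if $\tau\le\sigma\theta(1)$. For $\tau\le1$ we have $y\le1-s$. Hence $q^2\ge2s/(1+s)$ and $sa^2\le1/(2(1+s))$, which gives $\theta(s)\le\theta(1)\sqrt{2/(1+s)}$. Integrating, we find $\sigma\theta(1)\ge1/(4-2\sqrt2)>0.85$.

**Step 7: part (b).** Let $\tau=\gamma$ be small, and let $N$ be large depending on $\gamma$. All implied constants below are absolute. The bound $y\le\sigma(1-s)$ gives, uniformly on $[0,1]$,

$$q^2\ge1-\gamma,\qquad a^2=O(\gamma),\qquad\sigma\theta=1+O(\gamma).$$

By (13), $\sum_t\alpha_t^2=O(\gamma^2/N)$.

Give the block that starts at $t$ the length

$$\min\Big\{\Big\lfloor\frac{1/\gamma-10}{\chi(s_t)^2}\Big\rfloor,\ \lceil\gamma^{-2}\rceil\Big\},$$

and truncate the last block at $N$. The lengths are bounded independently of $N$, so $1+|I_j|\chi_j^2\le1/\gamma-9+o(1)$. Since $\chi\le1$, the reciprocal length of each complete block is at most $\chi(s_t)^2/(1/\gamma-11)+\gamma^2$. Hence, by (12),

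$$\frac JN\le\gamma\int\chi^2d\nu+O(\gamma^2)=1-\sigma\theta(1)+O(\gamma^2)=O(\gamma).$$

Set $b=N$ and $m=N-J$. Then $|\mathcal S|=b$ and $m\ge N\sigma\theta(1)(1-O(\gamma^2))$.

We next bound the decoy coefficients. By (15),

$$\frac{W_{j-1}}{\theta_{j-1}}=\frac{W_j}{\theta_j}+\frac{F_j}{\theta_{j-1}},\qquad W_J=\sum_iw'_i.$$

So $W_j^2=O(N)(\|w'\|^2+Q)$ for all $j$. Since $w''_t=E_t-\alpha_tW_j$, there is an absolute constant $K_0>0$ such that, for small $\gamma$,

$$\|w''\|^2\le3Q+K_0\gamma^2\|w'\|^2.$$

Choose $\varepsilon=\gamma(1+3K_0\gamma^2)$. For large $N$ and any nonzero coefficients, (16) gives

$$\begin{aligned}
&\gamma\Big(\sum_jw_j^2\|x_j\|^2+\sum_i(w'_i)^2\|x'_i\|^2+\sum_t(w''_t)^2\|x''_t\|^2\Big)\\
&\qquad\le(1+o(1))\big((1-3\gamma)Q+\gamma(1+2K_0\gamma^2)\|w'\|^2\big)<\|z\|^2.
\end{aligned}$$

Thus Lemma A.1 applies with weight $1/(\gamma\|x\|^2)$ for each pool vector $x$, and every leverage equals $1/\gamma-1$.

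Finally, $\Gamma\le1+O(\gamma^2)$ and $(J/N)(q(0)^{-2}-1)=O(\gamma^2)$. By (14),

$$R(\gamma)\le\rho(\gamma)\big(1+O(\gamma^2)\big)=\rho(\gamma)+O(\gamma^3).$$

Theorem 3.1 gives $R(\gamma)\ge\rho(\gamma)$, and Lemma 3.2 gives the expansion. □
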